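# Memoryless tokens with one counter per node: when the threshold policy is near-optimal, and how randomization beats it exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless agents (tokens) that cross a single-source weighted network. A token can affect the network only by stopping at a node, which raises that node's counter by one. Rosset, Pesenti and Blanchini showed that a threshold policy eventually sends all tokens along shortest paths, after losing a number of tokens that can be proportional to the largest arc cost $\bar\gamma$. We show that a loss exponential in $\log\bar\gamma$ is unavoidable for policies that look only along outgoing arcs, for deterministic policies, and for policies that return to an optimal rest state from arbitrary states. Without these three restrictions it can be avoided. We give a randomized policy that finds an exact shortest path with probability one, after an expected number of tokens polynomial in the number of nodes and in $\log\bar\gamma$, without knowing either quantity. It requires a static, initially empty network with at least two intermediate nodes and no dead ends, in which the names and types of adjacent nodes are visible. More generally, such tokens can execute any path-finding algorithm that uses a constant number of logarithmic-size words per intermediate node. In particular, they solve the constrained shortest path problem with a pseudo-polynomial transient, with no token memory and still one counter per node.

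## I. Introduction

Consider a directed network with $n$ nodes and integer arc costs $\gamma_{ij}$, where $|\gamma_{ij}|\le\bar\gamma$. Identical memoryless *tokens* enter at a source, one at a time. At each node a token looks at its surroundings and either takes an outgoing arc or stops for good. Tokens that reach a sink leave the network. The only record of the past is the number $x_i$ of tokens stopped at each node $i$.

Rosset, Pesenti and Blanchini [1] proved that this suffices to discover shortest paths. In their *threshold policy*, a token may cross $(i,j)$ when
$$x_i+1-x_j>\gamma_{ij},$$
and it stops if no arc qualifies. With one source and empty buffers, their bound on the transient is $\bar\gamma n(n-1)/2$ tokens [1, Theorem 2]. They point out that this is exponential in the size of the input.

We ask whether this cost comes from the threshold rule or from the model. A short transient would leave every counter far too small to hold even one arc cost. Moreover, a counter can only grow in unit steps, so a node cannot change its value without passing through, and displaying, all the intermediate ones.

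We first prove that the cost is unavoidable under any one of three restrictions.

- *Looking only forward.* Consider the policies, possibly randomized, that use only outgoing arcs, ignore node names, and are correct on all trees with costs in $\{0,\dots,\bar\gamma\}$. On every such tree, the threshold policy is optimal among them to within two tokens at each intermediate node. Names save at most about a factor of two (Theorem 1).
- *Determinism.* Every correct deterministic policy loses $\Omega(\bar\gamma n^2)$ tokens on some network, even if it sees all adjacent nodes and knows the topology (Theorem 2).
- *Adaptivity.* Every policy that returns to an optimal rest state from arbitrary states must store at least $\sqrt{\bar\gamma}-2$ tokens on some seven-node network (Theorem 3).

Our main result is that the obstacle disappears when all three restrictions are lifted. Randomized tokens can then execute, with polynomial overhead and no probability of error, every algorithm whose memory fits in the network (Theorem 5). Exact shortest paths emerge after $\mathrm{poly}(n,\log\bar\gamma)$ tokens in expectation, even with negative arc costs (Theorem 6), and some power of $\log\bar\gamma$ is necessary (Theorem 4). For the constrained problem, [1] gives each token a memory and each node $C_{max}+1$ counters. We show that neither is needed (Theorem 7).

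The positive results concern static, initially empty, single-source networks with at least two intermediate nodes, in which every node can reach a sink. Unlike the threshold policy, our policy reads the names of adjacent nodes and recognizes the source and the sinks among them. The lower bounds allow this information too, except for the two-token refinement in Theorem 1.

### A. Related works

The threshold policy is a discrete counterpart of the flow control in [2]. Its counters act as distance estimates, like the prices of the auction algorithm [3] and the values of real-time search [4]. The enhanced policy of [1, Remark 6] shortens the transient by creating blocks of virtual tokens. It therefore lies outside the unit-increment model, and its counters still grow to the size of the distances.

The power of agents with little memory has mostly been studied with more capable node storage. Izumi et al. [5] simulate an $O(n)$-bit agent by a one-bit agent that can rewrite the nodes. Inoue et al. [6] remove this last bit in two-edge-connected graphs, using rewritable storage and the port through which the agent arrived. Disser et al. [7] simulate a Turing machine with movable pebbles. The closest model is that of Böckenhauer et al. [8], whose memoryless agent explores a graph by writing colors and reading those of the neighbors. Our tokens can neither choose the value they write nor erase one, and they do not know where they came from.

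Several of our tools are borrowed. Spreading a machine's tape over the nodes is as in [5], [7]. Using a rare random event as a timeout is familiar from population protocols [9]. Theorem 3 uses the cut-and-paste argument of silent stabilization and proof labeling [10], [11]. Section IV uses the coefficient extraction of Lokshtanov and Nederlof [12] and rounding in the style of Hassin [13]. The main new ingredients are the lower bounds of Theorems 1 and 2, and the construction of rewritable, error-detecting registers from one increasing counter per node.

Section II states the problem. Sections III and IV treat its unconstrained and constrained versions. Section V gives examples and Section VI concludes. All proofs are collected in the Appendix.

## II. Definitions and Problem statement

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network without loops. Nodes are named by distinct positive integers, and $n$ is the largest name. With the usual numbering, $n=|\mathcal N|$. Each node has a *type*: it is the *source* $s$, a *sink*, or a *relay*. Sinks have no outgoing arcs and store no tokens. The set of relays is $\mathcal R$, and $r=|\mathcal R|$.

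The length $L(P)$ of a path $P$ is the sum of its costs. A path is *outgoing* if it ends at a sink. We write $L^*$ for the least length of an outgoing path from $s$, and we take $\bar\gamma\ge2$.

**Assumption 1.** There is one source and $r\ge2$. Every node can be reached from $s$ and can reach a sink. Every circuit has positive length.

**Assumption 2.** A token is injected only after the previous one has stopped or left. Except in Theorem 3, the initial state is $x=0$ and stopped tokens never move again.

The *view* of node $i$ consists of the arcs entering and leaving $i$ with their costs, and of the names, types and counters of $i$ and its adjacent nodes.

**Definition 1 (Policies).** A *policy* assigns to each view a probability distribution over stopping and moving along the outgoing arcs. It is:

- *deterministic* if each distribution is concentrated on one action;
- *forward* if it uses only $i$, the arcs leaving $i$, and their heads;
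- *anonymous* if it ignores names, although it may use a given local order of the outgoing arcs.

The threshold policy is forward and anonymous, whether it breaks ties by the local order or at random.

A state is *reachable* if it occurs with positive probability. It is a *rest state* if a token injected in it reaches a sink with probability one. A rest state is *optimal* if that token follows a path of length $L^*$ with probability one.

A policy *solves* $\mathcal G$ if, almost surely, every token stops or leaves, and all but finitely many tokens follow outgoing paths of length $L^*$.

**Lemma 1.** If a policy solves $\mathcal G$, then it almost surely reaches a rest state, and every reachable rest state is optimal.

The *transient* $K$ is the number of tokens injected before a rest state is reached. The *loss* $V\le K$ is the number of tokens stored in that state. As in [1], time is measured in tokens.

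**Problem 1.** Determine which classes of policies can solve all networks with $\mathbb E[K]$ polynomial in $n$ and $\log\bar\gamma$.

A *tree* is a network that is an out-tree rooted at $s$, whose leaves are the sinks. We denote by $\mathcal H_k$ the tree formed by two roads, $s,a_1,\dots,a_k$ and $s,b_1,\dots,b_k$, each followed by its own sink.

## III. The unconstrained problem

### A. Lower bounds

For a relay $i$ of a tree, let $\Lambda_i=L^*-\mathrm{dist}(s,i)$.

**Theorem 1 (Forward policies).** Let a forward policy solve every tree with costs in $\{0,\dots,\bar\gamma\}$. On each such tree, every reachable rest state satisfies $x_i\ge\lfloor\Lambda_i/2\rfloor$ at every relay. If the policy is anonymous, then
$$x_i\ge\Lambda_i-1 .$$
On the same trees, the threshold policy satisfies $x_i\le\max\{\Lambda_i+1,0\}$.

On a path of $n$ nodes with all costs $\bar\gamma$, the anonymous bound gives $V\ge\bar\gamma(n-1)(n-2)/2-(n-2)$. So even the leading constant in the bound of [1] cannot be improved in this class.

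**Remark 1 (Other costs).** The proof also shows that no forward policy solves all trees with rational costs in $[0,1]$, or all trees with costs in $\{-1,0,1\}$. Some additional device, such as the known common denominator or the virtual tokens of [1, Remarks 5 and 3], is therefore necessary.

**Theorem 2 (Deterministic policies).** Let a deterministic policy solve $\mathcal H_k$ for all costs in $\{0,\dots,\bar\gamma\}$. When all costs equal $\bar\gamma$, its rest state satisfies $x_i\ge\lfloor\Lambda_i/2\rfloor$ at every relay. Hence $V\ge\bar\gamma k(k+1)/2-k$.

To recover from changes in the network, [1] lets buffered tokens move again. For the next theorem only, we allow a node to restart one of its tokens on the basis of its view. A rest state is *quiet* if no node can do so. A policy is *adaptive* on a network if, from every initial state, it almost surely reaches a quiet optimal state.

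**Theorem 3 (Adaptive policies).** Let a policy be adaptive on $\mathcal H_2$ for all costs in $\{0,\dots,\bar\gamma\}$. Then, for some such costs, every quiet state stores at least $\sqrt{\bar\gamma}-2$ tokens.

**Theorem 4 (All policies).** Let a policy solve $\mathcal H_2$ for all costs in $\{0,\dots,\bar\gamma\}$. Then, for some such costs, $V\ge\sqrt{\log_3(\bar\gamma/2)}-1$ almost surely.

### B. The randomized policy

A deterministic node that sends a token to a successor must keep doing so until its view changes. It can never give up on a successor that declines to store tokens. A coin allows it to give up, and so allows the successor to signal by declining. We now build a memory from this signal.

The policy works in *stages* $m=1,2,\dots$. Stage $m$ has a modulus $M=M_m$ and *rounds* $0,\dots,Q$, where $Q=Q_m\ge1$. Both $M_m$ and $Q_m$ are bounded by polynomials in $m$. List in lexicographic order the tuple $(0,0,0,0,1)$ and all the tuples
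$$(m,\ell,z,t,p),\qquad m\ge1,\quad 0\le\ell\le m,\quad 0\le z\le QM,\quad 0\le t\le Q,\quad 1\le p\le m+1 .$$
We identify the counter values $0,1,2,\dots$ with the entries of this list. A token that stops thus advances its node to the next tuple.

The components are called *stage*, *level*, *lap*, *round* and *phase*. The *rank* of a node is the pair $(m,\ell)$, compared lexicographically. Its *register* is $z \bmod M$, taken to be zero for an empty node. We use four further terms.

- A node is *finished* if $p=m+1$.
- A node $i$ *calls* $j$ if $i$ is not finished, the phase of $i$ is $j$, and $j$ is a relay successor of $i$ of lower rank.
- A called relay is *aligned* if it has the stage and the round of its caller, and a level smaller by exactly one.
- A called relay is *ready* if it is aligned and finished.

A *schedule*, fixed independently of the network, assigns to some of the rounds $1,\dots,Q-1$ a *mover* $a\in\{1,\dots,m\}$ and a nonempty *target set* $B\subseteq\mathbb Z_M$. These rounds are of three kinds.

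- In a *public* round, $B$ is fixed.
- In a *source* round, $B$ is computed from the names, types and costs seen by $s$, and from the registers of its relay successors other than $a$.
- In a *local* round, $B$ is computed from the names, types, costs and ranks seen by $a$, and from the registers of the relays adjacent to $a$.

The source *accepts* if all its adjacent nodes have names at most $m$ and all its relay successors have odd registers. The schedule will ensure that the registers then encode the desired path. Put $\varepsilon=1/(2QM)$.

**Policy 1 (Randomized policy).** A token at a non-sink node $i$ with tuple $(m,\ell,z,t,p)$ follows the first instruction that applies.

a) *$i$ is the source.* If $\ell<m$ or $z>0$, stop. If $i$ is finished, $t=Q$ and $i$ accepts, take the first arc of the encoded path. If $i$ is finished in any other case, stop.

b) *$i$ is a relay that nobody calls.* If $m\ge1$, $t=Q$ and its register encodes a successor, move there. Otherwise move to a uniformly random successor.

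c) *$i$ is a called relay.* If it is not aligned, stop. If it is ready, is the mover of a local round and has its register in $B$, move to a uniformly random successor. If it is ready in any other case, stop.

d) *Remaining cases.* If $i$ calls nobody, stop. If $i$ calls $j$ and $j$ is not ready, move to $j$. If $j$ is ready and is not the mover, stop. If $j$ is ready and is the mover:

- in a public round, or in a source round with $i=s$, stop if the register of $j$ is in $B$, and otherwise move to $j$;
- in a source round with $i\ne s$, stop;
- in a local round, *toss a coin*: stop with probability $\varepsilon$, and otherwise move to $j$.

No token ever visits a relay that has two callers, so the policy may be defined arbitrarily on such views.

Let $\mathcal R_m$ be the set of relays reachable from $s$ along paths whose relays all have names at most $m$. Let $\mathrm{dep}(j)$ be the least number of arcs of such a path to $j$. Round $t$ of stage $m$ *ends* when the source reaches $(m,m,0,t,m+1)$.

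**Lemma 2 (Execution of a stage).** Almost surely, every stage that starts completes all its rounds, with the following properties.

1. At the end of round $t$, each $j\in\mathcal R_m$ has a tuple $(m,m-\mathrm{dep}(j),z_j,t,m+1)$, and the other relays are empty. After round $0$, all $z_j$ are zero.
2. In a later round, only the lap of the mover $a$ can change. It does not change if $a\notin\mathcal R_m$, or in a source round if $a$ is not a successor of $s$.
3. In the other cases, let $z$ be the lap of $a$ before the round, and let $z^*\ge z$ be the least integer whose residue is in $B$. A public or source round sets the lap to $z^*$. A local round sets it to a value in $[z,z^*]$. Given the past, this value differs from $z^*$ with probability at most $M\varepsilon$, in which case we say that the round *fails*.
4. Given the past, the expected numbers of tokens and of coin tosses in the stage are bounded by a polynomial in $m$.

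A failed round may leave a plausible but wrong value in a register. To make this detectable, take $M=S^2$ with $S$ even, and write the register as $hS+w$ with digits $h,w\in\{0,\dots,S-1\}$. Odd digits are *valid* and even digits are *void*.

**Lemma 3 (Writing a digit).** Let $a\in\mathcal R_m$ and $d\in\{h,w\}$. Let $f$ be computed from the data allowed in a local round with mover $a$, and $g$ from the data allowed in a source round. If $d=w$, both may also depend on the digit $h$ of $a$. Each is a valid digit or is undefined, and $g$ counts as undefined unless $a$ is a successor of $s$. Assume that $f=g$ when both are defined.

There is a sequence $\mathrm{Write}(a,d,f,g)$ of at most $2S+4$ rounds after which:

- the digit $d$ of $a$ equals $g$, if $g$ is defined;
- it equals $f$ or is void, if only $f$ is defined, and it equals $f$ if no round fails;
- it is void, if neither is defined.

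If $d=w$, the digit $h$ of $a$ ends with its original value.

### C. Main result: a polynomial transient

The *record* of a non-sink node is a binary string that lists its outgoing arcs, their costs, and the names and types of their heads.

**Definition 2 (Path algorithms).** A *path algorithm* is a deterministic Turing machine with a work tape and a query tape, together with an integer constant $c$. A query $(i,k)$ returns the $k$th symbol of the record of $i$, or a blank if there is none. The source is queried as $i=0$. The machine outputs the arcs of an outgoing path from $s$, one at a time, through the query tape.

It has *complexity at most $T$* on $\mathcal G$, where $T\ge n$, if it halts within $T$ steps using at most $cr\log_2T$ work cells and $c\log_2T$ query cells.

**Theorem 5 (Universality).** For every path algorithm there is a schedule with the following property. Under Assumptions 1 and 2, on every network where the algorithm has complexity at most $T$, Policy 1 almost surely reaches a rest state in which all tokens follow the path output by the algorithm. Moreover, $\mathbb E[K]\le T^{O(1)}$. The schedule and the exponent depend only on the algorithm.

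The memory allowed in Definition 2 is the natural limit, since $r+1$ counters of size $T^{O(1)}$ hold $O(r\log T)$ bits. It is enough for shortest paths, because two path lengths can be compared without storing either.

**Theorem 6 (Shortest paths).** There is one policy that solves every network under Assumptions 1 and 2, with
$$\mathbb E[V]\le\mathbb E[K]\le(n+\log\bar\gamma)^{O(1)} .$$

**Remark 2 (Elementary transitions).** The random walks in clause b) can be long in a directed network. For any given $\delta\in(0,1)$, a variant of Policy 1 avoids them with high probability. It is still correct with probability one. With probability at least $1-2\delta$, the total number of arc traversals in its transient is polynomial in $T$ and $1/\delta$.

## IV. The constrained problem

Each arc now also has an integer secondary cost $\sigma_{ij}\ge0$, included in views and records. A path $P$ is *feasible* if the sum $C(P)$ of its secondary costs is at most $C_{max}$. We assume that a feasible outgoing path from $s$ exists, and $L^*$ now denotes the least length of one. The value $C_{max}$, and the accuracy $\eta$ below, are part of the static data and of the record of the source. Let $\|\mathcal G\|$ be $n$ plus the total length of the records.

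Tokens remain memoryless, and each node keeps one counter.

**Theorem 7 (Constrained shortest paths).** Under Assumptions 1 and 2:

1. There is a policy that almost surely reaches a rest state in which all tokens follow a shortest feasible path, with $\mathbb E[K]$ polynomial in $\|\mathcal G\|$, $\bar\gamma$ and $C_{max}$.
2. If all $\gamma_{ij}\ge0$ and $1/\eta$ is a positive integer, there is a policy that almost surely reaches a rest state in which all tokens follow an outgoing path $P$ with
$$L(P)\le(1+\eta)L^*,\qquad C(P)\le(1+\eta)C_{max},$$
with $\mathbb E[K]$ polynomial in $\|\mathcal G\|$ and $1/\eta$.

**Remark 3 (Looking backward is necessary).** No forward policy solves the constrained problem without token memory. Take the path $s,a,b$, and join $b$ to two sinks by arcs with $(\gamma,\sigma)=(0,1)$ and $(1,0)$. Let $C_{max}=1$ and $\sigma_{ab}=0$. The correct last arc depends on whether $\sigma_{sa}$ is $0$ or $1$. Under a forward policy, the routes of the successive tokens entering $a$ have the same law in both cases.

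## V. Illustrative examples

### A. Example 1: two roads

Consider $\mathcal H_2$ with costs in $\{0,\dots,\bar\gamma\}$, and policies that are correct on all networks with such costs. The table gives the best possible worst-case expected number of stored tokens. The first three upper bounds are attained by the threshold policy [1].

| Class of policies | Lower bound | Upper bound |
|---|---|---|
| Forward | $\Omega(\bar\gamma)$ | $O(\bar\gamma)$ |
| Deterministic | $\Omega(\bar\gamma)$ | $O(\bar\gamma)$ |
| Adaptive | $\Omega(\sqrt{\bar\gamma})$ | $O(\bar\gamma)$ |
| Unrestricted | $\Omega(\sqrt{\log\bar\gamma})$ | $(\log\bar\gamma)^{O(1)}$ |

### B. Example 2: writing a digit

Let $S=6$, and suppose that a relay must write $w=5$. Public rounds first set $w=0$. A local round then aims at $4$. A coin may end it early, so it leaves some value in $\{0,\dots,4\}$. A public round raises this value to $0$, $2$ or $4$. In a second local round, the relay accepts a further increment only if its digit is $4$. Its neighbors finally read either $5$ or a void digit. They never read the wrong valid digits $1$ and $3$.

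## VI. Conclusion

The worst-case loss of the threshold policy cannot be improved by more than a constant factor among forward policies or among deterministic ones. Adaptive policies also need exponentially many tokens. Yet the same tokens, given coins, a view of all adjacent nodes and an empty start, can run any algorithm whose memory fits in the network.

The polynomials in our bounds have high degree, and we make no claim of practical advantage for moderate costs. We have not extended the positive results to several sources, to networks with dead ends, or to anonymous nodes. The exact order of the loss of adaptive policies also remains open.

## Appendix

**Proof of Lemma 1.** Finitely many tokens stop, so the state is eventually constant. There are countably many states, and one in which a token stops with positive probability is almost surely left. Hence the final state is a rest state. In a rest state the routes of successive tokens are independent and identically distributed. A reachable non-optimal rest state would therefore give infinitely many non-optimal routes with positive probability. ∎

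**Proof of Theorem 1.** A *branch* $D$ consists of a relay $i$, its root, and all descendants of $i$. Let $L(D)$ be the distance from $i$ to the closest sink. Branches of any length $\ge0$ can be built as paths with costs in $\{0,1\}$, at least two relays, and fresh names.

Since the policy is forward, the outcomes of the successive tokens entering $D$ form a process whose law depends only on $D$. We may draw this process in advance, independently of all other choices.

Say that $D$ *reaches* $u$ if this process attains $x_i=u$ with positive probability. Then $D$ also reaches all smaller values. Say that $D$ *rests at* $u$ if, with positive probability, it attains a state with $x_i=u$ in which no entering token can stop. Every branch rests at some value: attach it and a longer branch to a source by zero-cost arcs, and apply Lemma 1. Let $\mu(D)$ be the least such value.

*Step 1: substitution.* Let $x$ be a reachable rest state of a tree with a branch $D$ rooted at $i$. Let $E$ be another branch with root $i$. Suppose that either

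- no token enters $i$ in state $x$, and $E$ reaches $x_i$; or
- $E$ rests at $x_i$.

We claim that the tree with $E$ in place of $D$ has a reachable rest state in which tokens behave outside $E$ as they do in $x$.

Fix a history leading to $x$, and a history of $E$ witnessing the hypothesis. Keep the tokens that stop outside $D$. Delete those that leave the network or stop below $i$. Replace each token that stops at $i$ by a batch of tokens that follow its route to $i$ and continue the history of $E$ until $x_i$ increases. No view outside $E$ changes before the end of a batch, so the new history has positive probability. If tokens enter $i$ in state $x$, add a last batch that completes the history of $E$. The resulting state proves the claim.

*Step 2: if $D$ and $E$ have the same root $i$ and $L(E)\le L(D)-2$, then $\mu(E)<\mu(D)$.* Attach $D$ and a branch $F$ with $L(E)<L(F)<L(D)$ to a source by zero-cost arcs. With positive probability, the process drawn for $D$ comes to rest at $\mu(D)$. So there is a reachable rest state with $x_i\le\mu(D)$, and in it all tokens enter $F$. If $E$ reached $\mu(D)$, Step 1 would give a reachable rest state that prefers $F$ to the shorter $E$. This contradicts Lemma 1, so $\mu(E)<\mu(D)$.

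Applying this to the lengths $L(D),L(D)-2,\dots$ gives
$$\mu(D)\ge\lfloor L(D)/2\rfloor. \tag{1}$$
Only the existence of an intermediate length was used. An infinite decreasing sequence of lengths would thus give an infinite decreasing sequence of nonnegative integers. This proves Remark 1.

*Step 3: for an anonymous policy, $L(E)<L(D)$ implies $\mu(E)\ne\mu(D)$.* Suppose that both values equal $u$. Attach two copies of $D$ to a source by zero-cost arcs. With positive probability, both processes come to rest at $u$. Consider a final state that has positive probability on this event.

Tokens enter one of the copies with positive probability. The other copy either receives no tokens and has root value at most $u$, or receives infinitely many and has root value $u$. In both cases Step 1 lets us replace it by $E$. The resulting rest state is not optimal, a contradiction.

Hence branches of lengths $0,\dots,L(D)-2$ have distinct values of $\mu$, all below $\mu(D)$ by Step 2. Therefore
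$$\mu(D)\ge L(D)-1. \tag{2}$$

*Step 4: conclusion.* Let $x$ be a reachable rest state, and let $i$ be a relay with branch $D$. We may assume $\Lambda_i\ge1$. If tokens enter $i$, then $L(D)=\Lambda_i$ and $x_i\ge\mu(D)$. Otherwise take a branch $E$ with root $i$ and length $\Lambda_i-1$. By Step 1 and Lemma 1, $E$ does not reach $x_i$, so $x_i\ge\mu(E)+1$. In both cases (1) and (2) give the stated bounds.

The threshold policy maintains $x_j-x_k\le\gamma_{jk}$ on every arc [1, Theorem 1]. So $x_s\le L^*$, and tokens cross only arcs where equality holds. Just before a token stops at $i$, we thus have $x_i=x_s-\mathrm{dist}(s,i)\le\Lambda_i$. ∎

**Proof of Theorem 2.** By symmetry, consider the relay $a_i$, and put $\Lambda=(k-i+1)\bar\gamma$ and $a_0=s$. Call $s,a_1,\dots,a_i,b_1$ the *core*, and fix the costs of the arcs inside it to $\bar\gamma$. Let $\omega$ be the costs after $a_i$, and $\omega'$ those after $b_1$.

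The views of $a_0,\dots,a_{i-1}$ depend only on the counters of the core. Define core states by $y(0)=0$ and $y(\tau+1)=y(\tau)+e_{v(\tau)}$. Here $e_v$ is a unit vector, and $v(\tau)$ is the node where a token injected in core state $y(\tau)$ stops or first meets $\{a_i,b_1\}$. This sequence does not depend on $\omega$ or $\omega'$.

Every execution follows an initial segment of the sequence. Indeed, when $v(\tau)\in\{a_i,b_1\}$, all tokens are sent to $v(\tau)$ until one stops there, possibly forever.

The nodes $a_i,\dots,a_k$ receive tokens only at steps with $v(\tau)=a_i$. The only other counter they see is that of $a_{i-1}$, which is given by $y(\tau)$. So the first such step at which no token would ever stop at $a_i$ is a function $\alpha(\omega)\in\mathbb N\cup\{\infty\}$ of $\omega$ alone. Define $\beta(\omega')$ likewise for $b_1$. The final core state is $y(\min\{\alpha,\beta\})$. The final route is road $a$ if $\alpha<\beta$, and road $b$ if $\beta<\alpha$.

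For $0\le q\le\Lambda$, choose $\omega$ and $\omega'$ that give their roads length $(k+1)\bar\gamma-q$. Call the resulting values $\alpha_q$ and $\beta_q$. Correctness gives $\alpha_q<\beta_{q'}$ and $\beta_q<\alpha_{q'}$ whenever $q>q'$. In particular,
$$\alpha_{q+2}<\beta_{q+1}<\alpha_q,\qquad \alpha_2<\min\{\alpha_0,\beta_0\}.$$
So $\alpha_2,\alpha_4,\dots$ are $\lfloor\Lambda/2\rfloor$ distinct steps with $v(\tau)=a_i$, all completed when every cost is $\bar\gamma$. Summing over the $2k$ relays gives the bound on $V$. ∎

**Proof of Theorem 3.** In *instance $q$*, the last arcs of roads $a$ and $b$ cost $2q$ and $2q+1$, and all other arcs cost zero. There are at least $\bar\gamma/2$ such instances. A quiet state is never left, so under an adaptive policy every quiet state is optimal.

Suppose that each instance has a quiet state $x^q$ with at most $U$ tokens. Suppose also that $x^q$ and $x^{q'}$ agree at $a_1$ and $a_2$, with $q<q'$. In instance $q$, raise the last cost of road $a$ to $2q'$. In state $x^q$, node $a_2$ now has the view it had in $x^{q'}$, and the views of the other non-sink nodes are unchanged. So $x^q$ is quiet and sends tokens along the longer road, a contradiction.

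The pairs $(x^q_{a_1},x^q_{a_2})$ are therefore distinct. This gives $(U+1)(U+2)/2\ge\bar\gamma/2$, hence $U\ge\sqrt{\bar\gamma}-2$. ∎

**Proof of Theorem 4.** Use the same instances, and suppose that each has a reachable rest state $x^q$ with at most $U$ tokens. For each pair $(x_{a_1},x_{a_2})\in\{0,\dots,U\}^2$, record whether a token at $a_2$ surely stops, surely moves, or can do either. There are $3^{(U+1)^2}$ possible tables.

Suppose that $q<q'$ have the same table. In instance $q$, raise the last cost of road $a$ to $2q'$. A history leading to $x^q$ still has positive probability, and $x^q$ is still a rest state that uses road $a$. This contradicts Lemma 1. Hence $3^{(U+1)^2}\ge\bar\gamma/2$. ∎

**Proof of Lemma 2.** Call the source *regular* if $\ell=m$ and $z=0$. When it is not regular, it stops every token. This takes it from the end of a rejected stage $m-1$ to $(m,m,0,0,1)$ without affecting any relay. The assertions below are proved together, by induction on the number of injected tokens.

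*The chain.* Define a sequence $v_0=s,v_1,\dots,v_k$ as follows. While the last node is the regular source or a relay aligned with its predecessor, and it calls a relay, append that relay. Ranks decrease strictly along this *chain*, so it is a path. We claim that every relay off the chain is finished. This holds initially.

Assume the claim. Finished nodes call nobody, each node calls at most one relay, and $v_k$ can call only nodes of rank below its own. Hence each relay on the chain is called by its predecessor alone.

By a), c) and d), a token on the chain moves down it. It can stop only at $v_k$, or at $v_{k-1}$ when $v_k$ is ready. In particular, an unaligned $v_k$ stops every token, so the calls that it appears to make have no effect.

Before acceptance, a token leaves the chain only from a ready mover $v_k$ in a local round. At that time no relay off the chain is called, so by b) the token cannot stop off the chain.

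We show below that a called relay stays below the rank of its caller. So a stop at $v_k$ removes no node from the chain, and a stop at $v_{k-1}$ removes only the finished node $v_k$. The claim is preserved.

*Visits.* It follows that the counters evolve by a recursive procedure. In a *visit* to $i$, its phase runs through $j=1,\dots,m$. If $i$ calls $j$, then $j$ advances until it is aligned, and is visited unless it is already finished. Then $i$ applies clause d) to the ready relay $j$. A round is a visit to $s$.

A visited relay of level $0$ calls nobody, because the chain then contains relays with all the names $1,\dots,m$. So a caller has level $\ell\ge1$. If the called relay has rank below $(m,\ell-1)$, its first aligned tuple is $(m,\ell-1,0,t,1)$. If its rank is $(m,\ell-1)$, it is finished in round $t$ or $t-1$. It is then ready, or one token aligns it without changing its lap.

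*Round $0$.* Each visit to a relay follows an increase of its rank, so the round ends, with all laps zero. The chain is a path, so the level of $j$ is at most $m-\mathrm{dep}(j)$. A visit at level $\ell$ leaves all successors in $\mathcal R_m$ in stage $m$ with level at least $\ell-1$. Induction on $\mathrm{dep}(j)$ shows that the final level is exactly $m-\mathrm{dep}(j)$. Relays outside $\mathcal R_m$ have never been called, since $\mathcal R_{m-1}\subseteq\mathcal R_m$.

*Later rounds.* Now every newly called relay is exactly one level below its caller. By induction on depth, every member of $\mathcal R_m$ is called and visited.

A lap changes only after a token stops at the ready mover. The mover is then unaligned until it reaches lap $z+1$, round $t$, phase $1$. It is visited again, finds every relay that it calls ready, and becomes ready with lap $z+1$. Call this a *turn*.

No other register and no rank changes during the round, so $B$ is the same whenever it is evaluated. Turns start only while the mover's register is outside $B$. There are thus at most $M-1$ turns per round. Laps never exceed $QM$, so a turn never changes a rank.

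In a public round, or a source round with caller $s$, turns continue until the lap is $z^*$. In a local round, each toss made before the lap is $z^*$ either stops the token or starts a turn. The round can therefore fail only if one of its first $M-1$ tosses stops the token. This proves 1–3.

*Counting.* During a local round each relay is empty or belongs to the current stage, and those off the chain have $t<Q$. So a token off the chain moves at random. By Assumption 1, it almost surely reaches a sink or a chain node other than the mover. In the latter case it comes to another toss. Hence it almost surely stops or leaves.

The mover has at most $m$ callers, and each ends its call at its first stopping toss. The expected number of tosses in the stage is thus at most $mQ/\varepsilon$. Every token that leaves before acceptance has tossed a coin. The number of stopped tokens is at most $m+1$ times the number of tuples of stage at most $m$. This proves 4. ∎

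**Proof of Lemma 3.** First clear the digit. For $d=h$, use a public round with target $\{0\}$. For $d=w$, repeat $S$ times the pair of public rounds with targets $\{w=S-1\}$ and $\{w=0\}$. Each pair adds one to $h$ modulo $S$, so $h$ is restored and $w=0$.

Then use four rounds, where a condition involving an undefined $f$ or $g$ counts as true:

1. a local round with target $\{d\ge f-1\}$;
2. a public round with target $\{d\text{ even}\}$;
3. a local round with target $\{d\ne f-1\}$;
4. a source round with target $\{d\ge g\}$.

When $d=w$, these are sets of pairs $(h,w)$, with $f$ and $g$ evaluated at $h$. So the targets do not depend on the mover's current register.

Suppose that $f$ is defined. Round 1 leaves $d\le f-1$. Since $f-1$ is even, round 2 leaves $d$ even and at most $f-1$. Round 3 can change $d$ only from $f-1$ to $f$. Thus $d$ is $f$ or void, and it is $f$ if neither local round fails. If $f$ is undefined, $d$ remains $0$.

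If $g$ is defined, then $d\le g$ at this point, and round 4 gives $d=g$. The digit $d$ never wraps around in these four rounds, so writing $w$ preserves $h$. ∎

**Proof of Theorem 5.** We construct the schedule of stage $m$. Steps 1 and 2 are analysed when $m\ge n$, so that $\mathcal R_m=\mathcal R$. Their functions are defined arbitrarily on views containing a name larger than $m$.

*Step 1: a program on words.* Suppose that each relay holds a word of $O(\log(m+1))$ bits. Consider two kinds of instructions, addressed to a name $a\le m$.

- A *local instruction* replaces the word of $a$ by a function of that word, the words of the adjacent relays, and the static data seen by $a$.
- A *source instruction* replaces the word of $a$ by a function of the words of all relay successors of $s$ and the static data seen by $s$. It applies only if $a$ is a successor of $s$.

Neither has any effect if $a$ is not a relay.

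Call two relays *linked* if they are adjacent or are both successors of $s$. By Assumption 1, the graph of links is connected and has at least two vertices. Each word has a message field. After these fields are cleared, a message placed by one relay, or by the source at its successors, can be *flooded* to all relays. It suffices to make $m$ sweeps over $a=1,\dots,m$, copying a nonblank message by one instruction of each kind. If nobody places a message, all fields stay blank.

For each name $a$, flood whether $a$ is a relay. Each relay thereby computes its position among the relays in order of name. It takes charge of the corresponding block of $c\lceil\log_2(m+1)\rceil$ work cells. Every relay also keeps a copy of the control state, the head positions, and a query tape of the same length.

To simulate one step of the machine, flood the scanned work cell, flood the answer to the current query, and update all words. When an arc is output, its tail stores its head. If the tail is $s$, all relays store its head. If the machine leaves the available cells, it is declared stuck and never halts.

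The program simulates $m$ steps and has polynomially many instructions. If its words show that the machine has halted, they encode the machine's output. For $m\ge T$, they do show this.

*Step 2: words in registers.* Choose $S$ even, polynomial in $m$, and large enough to identify words with valid digits. Keep the word of $a$ in its digit $h_a$, initialized by Lemma 3. Any function that needs a void digit is taken to be undefined. An instruction at $a$ is implemented in three parts.

(i) Write the new word into $w_a$. For a local instruction it is given by $f$, with $g$ undefined. For a source instruction it is given by $g$. In that case $f$ is undefined if $a$ is a successor of $s$, and is the old word otherwise.

(ii) For each $b\le m$ with $b\ne a$, write $w_b$. Take $f=w_a$ if $a$ is a relay adjacent to $b$, and $g=w_a$ if $a$ is a relay successor of $s$. Otherwise these values are undefined.

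(iii) Write $h_a$. Let $f$ be a valid digit $w_b$ of a relay adjacent to $a$, and let $g$ be a valid digit $w_b$ of a relay successor $b\ne a$ of $s$, whenever such digits exist.

After (ii), every valid $w_b$ equals $w_a$. So $f$ and $g$ agree wherever both are defined.

By Lemma 3 and induction, after each instruction every $h_a$ is either void or equal to the word of $a$ in the program of Step 1. This holds whichever rounds fail. If none fails, no $h_a$ is void, because every relay is linked to another one.

*Step 3: certification.* Call a relay $a$ *good* if $h_a$ is valid and shows that the machine has halted, and all nodes adjacent to $a$ have names at most $m$.

After the program, make all digits $w$ void by Lemma 3. Then make $m$ sweeps over $a=1,\dots,m$, writing $w_a$ with $g$ undefined. Take $f=1$ if $a$ is good and all its relay successors of lower rank have valid digits $w$. Otherwise leave $f$ undefined. These writes preserve the digits $h$. A last round without a mover completes the schedule. Both $Q$ and $M$ are polynomial in $m$.

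Now let $m$ be arbitrary. By induction over these writes, whenever $w_a$ becomes valid, $a$ and all relays reachable from it along arcs of decreasing rank are good. By Lemma 2, every member of $\mathcal R_m$ is reachable from $s$ along such arcs. A register is odd exactly when its digit $w$ is valid.

So if the source accepts, all members of $\mathcal R_m$ are good. Then $\mathcal R_m$ contains every relay successor of $s$ and of its own members. By Assumption 1, $\mathcal R_m=\mathcal R$ and $m\ge n$. Step 2 now shows that the registers encode the true output of the machine. All non-sink nodes are finished, so by a) and b) every later token follows that path.

Conversely, suppose that $m\ge T$ and no round fails. Then all relays are good. After sweep $k$, every relay of level below $k$ has a valid digit $w$. Hence the source accepts.

*Step 4: the transient.* Given the past, some round of a stage fails with probability at most $QM\varepsilon=1/2$. So stage $m\ge T$ starts with probability at most $2^{-(m-T)}$, and some stage accepts almost surely. By Lemma 2,
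$$\mathbb E[K]\le\sum_{m\ge1}(m+1)^{O(1)}\,2^{-\max\{m-T,0\}}=T^{O(1)}. \qquad∎$$

**Proof of Theorem 6.** We give a path algorithm of complexity $(n+\log\bar\gamma)^{O(1)}$. It is the Bellman–Ford algorithm, storing only one successor pointer for each of the $r+1$ non-sink nodes.

Initialize the pointers by a backward search from the sinks, so that every pointer path is outgoing. Let $D_i$ be the length of the pointer path from $i$, with $D_i=0$ at sinks. Make $r+1$ passes over the arcs, redirecting $i$ to $j$ whenever
$$\gamma_{ij}+D_j<D_i. \tag{3}$$
This creates no circuit of pointers, since its length would be $\gamma_{ij}+D_j-D_i<0$. No $D_i$ ever increases. By induction, after $k$ passes $D_i$ is at most the length of any outgoing path from $i$ with at most $k$ arcs. So the final pointer path from $s$ is shortest.

The numbers $D_i$ are not stored. After negative terms are moved to the other side, (3) compares two sums of $O(n)$ nonnegative integers taken from the records. Generate the bits of both sums from the least significant upward, and remember the outcome at the latest position where they differ. This needs two carries, a bit position and a constant number of indices, each of $O(\log(n+\log\bar\gamma))$ bits. Theorem 5 applies. ∎

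**Proof of Remark 2.** Insert a round without a mover between any two rounds of the schedule. Let $E_m$ be an increasing polynomial bound on the expected number of tosses in stages $1,\dots,m$. Put $J_m=\lceil2m^2E_m/\delta\rceil$.

At a relay $j$, represent the initial tuple by $J_j$ consecutive counter values. Represent each finished tuple of stage $m\ge1$ by $J_m$ consecutive values, unless $j$ is the mover of that tuple's round. Every other tuple keeps one value. In clause b), a token that would move at random now stops instead, provided that this does not change the tuple.

The tuples evolve by the same procedure as before. A ready mover still starts a turn with one token, so the failure bound is unchanged. The proof of Theorem 5 therefore applies, with bounds polynomial in $T$ and $1/\delta$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ there are fewer than $J_m$ tosses in stages $1,\dots,m$, for every $m$. Consider a token that moves on from the mover in round $t$ of stage $m$. Its next node is a sink, a chain node, a relay $j>m$ in its initial tuple, or another relay finished in round $t-1$ or $t$. On the above event, relays of the last two kinds still have room, and they stop the token.

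The number of traversals is then at most $n$ times the number of tokens and tosses. A second use of Markov's inequality completes the proof. ∎

**Proof of Theorem 7.** By Theorem 5, it suffices to give suitable path algorithms.

*Part 1.* Ignore arcs with $\sigma_{ij}>C_{max}$. Define Laurent polynomials by $W_{i,k}=1$ at sinks and, at the other nodes,
$$W_{i,0}=0,\qquad W_{i,k}(X,Y)=\sum_{(i,j)\in\mathcal A}X^{\gamma_{ij}}Y^{\sigma_{ij}}\,W_{j,k-1}(X,Y).$$
The coefficient of $X^LY^C$ in $W_{i,k}$ counts the walks from $i$ to a sink with at most $k$ arcs, length $L$ and secondary cost $C$. For $k\le r+1$, it is at most $n^n$, and it vanishes unless $|L|\le n\bar\gamma$ and $0\le C\le nC_{max}$.

For $L,C$ in this range and a prime $\pi>2n\bar\gamma+nC_{max}+1$, the coefficient is congruent modulo $\pi$ to
$$\sum_{X,Y\in\mathbb F_\pi^*}X^{-L}Y^{-C}\,W_{i,k}(X,Y).$$
Indeed, $\sum_{X\in\mathbb F_\pi^*}X^e$ is $-1$ if $\pi-1$ divides $e$, and is $0$ otherwise. Each term is evaluated by the recurrence, with two field elements per non-sink node.

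The coefficient is nonzero exactly when it is nonzero modulo one of the first $n$ such primes, since their product exceeds $n^n$. These primes are polynomially bounded in $n$, $\bar\gamma$ and $C_{max}$.

Use this test to find the least $L$ for which $W_{s,r+1}$ has a nonzero coefficient with $C\le C_{max}$. Then recover a corresponding walk arc by arc, by the same test. The walk is a path, because deleting a circuit would reduce its length without increasing its secondary cost. The algorithm meets Definition 2 with $T$ polynomial in $\|\mathcal G\|$, $\bar\gamma$ and $C_{max}$.

*Part 2.* Let $u$ be the largest power of two not exceeding $\max\{1,\eta C_{max}/n\}$. Replace $\sigma_{ij}$ by $\lfloor\sigma_{ij}/u\rfloor$, and the budget by $\lfloor C_{max}/u\rfloor\le2n/\eta$. Feasible paths remain feasible. Conversely, a path that is feasible after rounding satisfies
$$C(P)\le C_{max}+n(u-1)\le(1+\eta)C_{max}.$$

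Put $\Gamma=n+2n/\eta$. For $v=1,2,4,\dots$, run Part 1 with costs $\lceil\gamma_{ij}/v\rceil$, ignoring arcs whose rounded cost exceeds $\Gamma$. Circuits remain positive. Output the path $P$ found at the first $v$ for which the rounded optimum is at most $\Gamma$. This happens at the latest when $v\ge\bar\gamma$.

The rounded length of $P$ is at most that of a shortest feasible path of the original problem. If $v=1$, this gives $L(P)\le L^*$. If $v>1$, it gives $L(P)\le L^*+nv$. In that case the failure at $v/2$ implies $2L^*/v+n>\Gamma$, that is, $nv<\eta L^*$.

Only the exponents of $u$ and $v$ need to be stored, and the rounded costs can be read from the records when needed. The complexity is thus polynomial in $\|\mathcal G\|$ and $1/\eta$. ∎
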